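# Strong-Weak Nonlinear Bilevel Problems: A Direct Proof of Existence under a Common Solution Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Aboussoror, Adly and Saissi proved that a strong-weak nonlinear bilevel problem has a solution under sequential compactness and semicontinuity assumptions, provided that two associated one-level problems always have a common solution. Their proof uses a regularization and variational convergence. We give a self-contained proof consisting of one minimizing sequence and two chains of inequalities. It yields their theorem in full. Compactness and the common solution condition are kept, while the continuity assumptions on both objective functions are weakened.

**Keywords** Bilevel optimization · Strong-weak Stackelberg problems · Marginal functions · Direct method

**Mathematics Subject Classification (2020)** 91A65 · 90C30 · 90C31

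## 1 Introduction

Fix topological spaces $X$ and $Y$, nonempty sets $A\subset X$ and $B\subset Y$ with the induced topologies, and functions $F:X\times Y\times Y\to\mathbb R$ and $f:X\times Y\to\mathbb R$. The strong-weak bilevel problem with these data is

$$(S):\qquad \min_{x\in A}\ \inf_{y\in\mathcal M(x)}\ \sup_{z\in\mathcal M(x)}F(x,y,z),$$

in which $\mathcal M(x)$ denotes the set of minimizers of the follower's problem

$$\mathcal P(x):\qquad \min_{z\in B}f(x,z).$$

This model is due to Aboussoror and Loridan [3]. It contains the weak (pessimistic) problem, where $F$ is independent of $y$, and the strong (optimistic) problem, where $F$ is independent of $z$. See [5] for a survey of Stackelberg problems and their regularizations.

Compact sets and continuous functions do not guarantee that $(S)$ has a solution [2, Example 3]. The main result of Aboussoror, Adly and Saissi [2, Theorem 3] gives existence under sequential compactness and semicontinuity assumptions together with one further condition: for each $(x,y)\in A\times B$, some point of $B$ both minimizes $f(x,\cdot)$ and maximizes $F(x,y,\cdot)$ over $B$. As reported in [2], a condition of this kind was used earlier by Aboussoror [1] for weak problems in finite dimensions, with convexity assumptions.

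The proof in [2] is the only one of that theorem known to us. It introduces regularized problems $(S_\epsilon)$ based on the strict $\epsilon$-solutions of Loridan and Morgan [8], and solves them by proving the lower semicontinuity of a multifunction and of two marginal functions. It then lets $\epsilon$ tend to zero at each of the three levels $z$, $y$ and $x$, starting from a variational convergence result. Seven propositions, a lemma and two auxiliary theorems precede the final argument.

Our proof starts from the observation that the common solution condition makes the supremum over $\mathcal M(x)$ equal to the supremum over the fixed set $B$. One can therefore hold $z$ fixed while passing to the limit in $(x,y)$, and no regularization is needed.

The remaining ingredients are classical, and we prove them where they are used. Minimizing over the graph of $\mathcal M$ is the usual route to existence for strong problems (see [6, 9]). The closedness of this graph is an argument of the type found in Berge's maximum theorem [4]. The last step is the standard proof that a supremum of lower semicontinuous functions is lower semicontinuous; see [7] for general sequential results on marginal functions.

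Section 2 contains the one fact needed about the lower level. Section 3 proves the existence theorem and compares it with [2]. Assumptions taken from [2] keep their original labels.

## 2 The Lower Level Problem: Closedness of the Graph

Consider the following assumptions on the follower's objective.

- **(2.1)** $f$ is sequentially lower semicontinuous on $A\times B$.
- **(2.2)** Whenever $x_n\to x$ in $A$ and $z\in B$, one can find points $z_n\in B$ with $\limsup_{n} f(x_n,z_n)\le f(x,z)$.
- **(2.3)** Assumption (2.2) holds with points $z_n$ that also converge to $z$.

Only the first two are used below. The third is listed in order to state the theorem of [2].

The next fact is known: it is contained in [2, Proposition 1], where it is attributed to [8].

**Proposition 1** *Suppose that (2.1) and (2.2) hold. If $x_n\to\bar x$ in $A$, $y_n\to\bar y$ in $B$ and $y_n\in\mathcal M(x_n)$ for all $n$, then $\bar y\in\mathcal M(\bar x)$.*

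*Proof* Let $z\in B$, and take the points $z_n$ given by (2.2). By (2.1) and the inequalities $f(x_n,y_n)\le f(x_n,z_n)$,

$$f(\bar x,\bar y)\le\liminf_{n}f(x_n,y_n)\le\limsup_{n}f(x_n,z_n)\le f(\bar x,z).\qquad\square$$

## 3 The First Level Problem: A Direct Existence Proof

For $(x,y)\in A\times B$, write

$$w(x,y)=\sup_{z\in\mathcal M(x)}F(x,y,z),\qquad u(x)=\inf_{y\in\mathcal M(x)}w(x,y).$$

A solution of $(S)$ is a minimizer of $u$ over $A$. The upper level assumptions of [2] are as follows.

- **(3.1)** $F$ is sequentially lower semicontinuous on $A\times B\times B$.
- **(3.2)** $F$ is sequentially upper semicontinuous on $A\times B\times B$.
- **(3.3)** For each $(x,y)\in A\times B$, some point of $\mathcal M(x)$ maximizes $F(x,y,\cdot)$ over $B$.

We do not use (3.2), and we need only the following consequence of (3.1).

- **(3.1′)** For each fixed $z\in B$, the function $F(\cdot,\cdot,z)$ is sequentially lower semicontinuous on $A\times B$.

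**Theorem 1** *Suppose that $A$ and $B$ are sequentially compact and that (2.1), (2.2), (3.1′) and (3.3) hold. Then $(S)$ has a solution.*

*Proof* By (3.3), the set $\mathcal M(x)$ contains a maximizer of $F(x,y,\cdot)$ over $B$. Hence it is nonempty, and

$$w(x,y)=\max_{z\in B}F(x,y,z)\qquad\text{for all }(x,y)\in A\times B.\tag{1}$$

Put

$$m=\inf_{x\in A}u(x)=\inf\{w(x,y):x\in A,\ y\in\mathcal M(x)\}\in[-\infty,+\infty),$$

and choose $x_n\in A$ and $y_n\in\mathcal M(x_n)$ with $w(x_n,y_n)\to m$. Extracting a subsequence in $A$ and then in $B$, we may assume that $x_n\to\bar x\in A$ and $y_n\to\bar y\in B$. Proposition 1 gives $\bar y\in\mathcal M(\bar x)$.

For every $z\in B$, assumption (3.1′) and identity (1) give

$$F(\bar x,\bar y,z)\le\liminf_{n}F(x_n,y_n,z)\le\lim_{n}w(x_n,y_n)=m.$$

In particular $m$ is finite. Taking the supremum over $z\in\mathcal M(\bar x)$, we obtain $u(\bar x)\le w(\bar x,\bar y)\le m$. Thus $\bar x$ solves $(S)$. $\square$

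**Corollary 1** ([2, Theorem 3], with its standing hypotheses) *Let $X$ and $Y$ be Hausdorff, let $Y$ be first countable, and let $A$ and $B$ be sequentially compact. If (2.1), (2.3) and (3.1)–(3.3) hold, then $(S)$ has a solution.*

*Proof* Assumption (2.3) implies (2.2), and (3.1) implies (3.1′), so Theorem 1 applies. $\square$

The proof is now complete. The remark and the example below serve only to compare it with [2].

*Remark 1* The regularized problem $(S_\epsilon)$ of [2] is obtained from $(S)$ by letting $z$ range over the sequential closure of

$$\{z\in B: f(x,z)<\inf\nolimits_B f(x,\cdot)+\epsilon\}.$$

Under the hypotheses of Corollary 1, this closure contains $\mathcal M(x)$. It is also contained in $B$, since a sequentially compact subset of a Hausdorff space is sequentially closed. By (1), the supremum of $F(x,y,\cdot)$ over it equals $w(x,y)$. So, under those hypotheses, $(S_\epsilon)$ and $(S)$ have the same objective function for every $\epsilon>0$, which explains why the passage to the limit in $\epsilon$ can be omitted. The solvability of $(S_\epsilon)$ without (3.3), proved in [2, Theorem 1], is a separate result that our argument does not replace.

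The hypotheses of Theorem 1 are strictly weaker than those of Corollary 1, even on the real line.

*Example 1* Take $X=Y=\mathbb R$ and $A=B=[0,1]$. Let $\chi(z)=0$ for rational $z$ and $\chi(z)=1$ for irrational $z$, and define

$$F(x,y,z)=x-y-\chi(z),\qquad f(x,z)=\begin{cases}z&\text{if }x>0,\\0&\text{if }x\le0.\end{cases}$$

On $A\times B$, the function $f$ is nonnegative, vanishes where $x=0$ and is continuous where $x>0$, so (2.1) holds. Assumption (2.2) holds with $z_n=0$, assumption (3.1′) is clear, and $z=0$ is a common solution as required by (3.3). Theorem 1 therefore applies. Explicitly, $\mathcal M(0)=[0,1]$ and $u(0)=-1$, while $\mathcal M(x)=\{0\}$ and $u(x)=x$ for $x>0$. The solution is $\bar x=0$.

However, (2.3) fails at $(x,z)=(0,1)$, because $f(1/n,z_n)\to1>f(0,1)$ whenever $z_n\to1$. Assumptions (3.1) and (3.2) fail too, because $\chi$ is neither upper nor lower semicontinuous.

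## 4 Conclusion

Under the common solution condition (3.3), problem $(S)$ is a strong bilevel problem whose upper level objective is $\max_{z\in B}F(x,y,z)$. When $A$ and $B$ are sequentially compact and (2.1), (2.2) and (3.1′) hold, a single minimizing sequence produces a solution. This proves the main theorem of [2] without regularization or variational convergence. It also shows that the upper semicontinuity of $F$, the convergence of $(z_n)$ in (2.3), and the Hausdorff and first countability hypotheses can be removed from that theorem.
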